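# Sharp Limits for the Geometric Separation of Singularities using Wavelets and Shearlets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Labate proved that $\ell^1$ minimization over a combined wavelet-shearlet dictionary separates points from a fixed polyhedron in $\mathbb R^3$, in the sense that the relative $\ell^1$ error of the coefficients at level $j$ tends to zero. We study how far this statement extends. It holds for every solid with $C^\alpha$ boundary when $\alpha>11/6$, and it fails for one solid whose boundary is $C^\alpha$ for all $\alpha<11/6$. Above the threshold, the worst error over a sufficiently large bounded class of $C^\alpha$ solids has exact order $2^{-(6\alpha-11)j/4}$. The lower bound comes from a ripple that makes the minimizer create an array of peaks which is absent from the data. In dimension $d\ge3$ the threshold is $\max\{(d+8)/6,(d+4)/4\}$, so the statement fails for some $C^2$ solids when $d\ge5$. For polyhedra in $\mathbb R^3$, possibly disconnected, with well-shaped meshes of size at least $h_j$, separation is uniform if and only if $2^jh_j/j\to\infty$.

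*Key words and phrases*: cluster coherence, geometric separation, $\ell^1$ minimization, lower bounds, shearlets, wavelets.
*AMS Mathematics Subject Classification*: 42C15, 42C40.

## 1 Introduction

Morphological Component Analysis [9] splits an image into parts of different geometry by asking each part to be sparse in its own dictionary. Donoho and Kutyniok [3] explained its success in a planar model consisting of points and smooth curves. They showed that minimizing the $\ell^1$ norms of the wavelet and curvelet coefficients recovers both parts at fine scales, and they introduced *cluster coherence* to prove it. A thresholding version appears in [6].

Guo and Labate [4] treated points and polyhedra in $\mathbb R^3$, using wavelets and shearlets. To accommodate edges and vertices, they measured the error in the $\ell^1$ norms of the coefficients. Curved surfaces were left open in [4, Remark 3.1] and taken up in their later paper [5]. In the plane, Do and Goeßmann [2] considered shearlets adapted to $C^\beta$ curves, carrying out the estimates for a line segment. All these results give sufficient conditions for separation. To our knowledge, the literature contains no lower bound for the error of the minimizer in these models.

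In this paper, we locate two limits of the theorem in [4]. The first concerns the smoothness of the surface. We find the critical Hölder exponent in every dimension $d\ge3$. Above it we find the worst-case rate, which is exact apart from a factor $j$ when $\alpha=d/2$. The second limit concerns the size of the faces of a polyhedron. Level $j$ resolves details of size $2^{-2j}$, but uniform separation already breaks down for faces of size $j2^{-j}$.

The main difficulty is the lower bound in $\mathbb R^3$. It is not enough to roughen the surface until wavelets represent the roughness more cheaply than shearlets do, because separation fails before that happens. We construct instead a small ripple which is the difference of two much taller functions. One has few directions, and the other is an array of narrow peaks. The cluster coherence argument, applied to this unintended decomposition, forces the minimizer to find the peaks.

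Section 2 describes the problem and states the theorems. Section 3 contains the proofs.

### 1.1 Notation

Throughout, $d\ge3$ and $n=d-1$. We write $x=(z,y)$ and $\xi=(\tau,\zeta)$ in $\mathbb R\times\mathbb R^n$, and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$. The symbols $\lesssim,\gtrsim,\simeq$ hide positive constants independent of $j$. A quantity is *negligible* if it is $O(2^{-mj})$ for every $m$. Angles are always angles between lines.

## 2 The geometric separation problem

We observe $f=\mathcal P+\mathcal T$, where

$$\mathcal P=\sum_{i=1}^I|x-x_i|^{-n/2},\qquad \mathcal T=\chi_B,$$

and $B\subset\mathbb R^d$ is compact. The points $x_i$ are arbitrary and fixed. For $d=3$ and polyhedral $B$, this is the model of [4].

### 2.1 A Parseval frame of wavelets

Let $W,\widetilde W\in C_0^\infty(\mathbb R^d)$, with $\operatorname{supp}W\subset[-\frac12,\frac12]^d\setminus(-\frac1{16},\frac1{16})^d$ and

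$$|\widetilde W(\xi)|^2+\sum_{j\ge0}|W(4^{-j}\xi)|^2=1.$$

The frame $\Phi=\{\phi_\lambda\}$ consists of coarse-scale elements and the functions

$$\hat\phi_{j,k}(\xi)=2^{-dj}W(4^{-j}\xi)e^{2\pi i4^{-j}\xi\cdot k},\qquad j\ge0,\ k\in\mathbb Z^d.$$

The window $W$ cannot vanish identically on a ray from the origin. By continuity, there is $\kappa_0\in(0,1)$ such that

$$\int_0^\infty|W(\tau,\zeta)|^2d\tau\gtrsim1\qquad\text{for }|\zeta|_\infty\le\kappa_0.\tag{2.1}$$

### 2.2 A Parseval frame of shearlets

Let $v$ be smooth and supported in $[-1,1]$, with $\sum_{\ell\in\mathbb Z}|v(t-\ell)|^2=1$. For $\ell=(\ell_2,\dots,\ell_d)\in\mathbb Z^n$ with $|\ell_i|\le2^j$, the shearlets of the first pyramid are

$$\hat\psi_{j,\ell,k}(\xi)=2^{-(d+1)j/2}W(4^{-j}\xi)\prod_{i=2}^dv\Big(2^j\frac{\xi_i}{\xi_1}-\ell_i\Big)e^{2\pi i\xi'\cdot k},$$

where $\xi'_1=4^{-j}\xi_1$ and $\xi'_i=2^{-j}\xi_i-4^{-j}\ell_i\xi_1$. Permuting the coordinates gives the other pyramids. Together with coarse-scale elements, these form $\Psi=\{\psi_\eta\}$.

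As in [4], the elements along the seams between pyramids are modified to make $\Psi$ a smooth Parseval frame. One way is to divide each angular window at level $j$ by the square root of the sum of the squared moduli of all angular windows at that level. Any modification retaining (3.1) below will do.

### 2.3 Main theorems

Let $\hat F_j=W(4^{-j}\cdot)$, and let $f_j,\mathcal P_j,\mathcal T_j$ be the convolutions of $f,\mathcal P,\mathcal T$ with $F_j$. Let $\mathcal F_j$ be the space of $L^2$ functions with spectrum in $\operatorname{supp}\hat F_j$. Put

$$\|g\|_{1,\Phi}=\sum_\lambda|\langle g,\phi_\lambda\rangle|,\qquad\|g\|_{1,\Psi}=\sum_\eta|\langle g,\psi_\eta\rangle|.$$

For $g\in\mathcal F_j$, only the levels $j-1,j,j+1$ contribute. The separation problem and its relative error are

$$(U_j^*,T_j^*)\in\operatorname{argmin}\big\{\|U\|_{1,\Phi}+\|T\|_{1,\Psi}:\ U,T\in\mathcal F_j,\ U+T=f_j\big\},\tag{2.2}$$

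$$\mathcal E_j(B)=\frac{\|U_j^*-\mathcal P_j\|_{1,\Phi}+\|T_j^*-\mathcal T_j\|_{1,\Psi}}{\|\mathcal P_j\|_{1,\Phi}+\|\mathcal T_j\|_{1,\Psi}}.$$

Minimizers exist, since the objective is coercive and weakly lower semicontinuous in $L^2$. All our statements hold for every choice of minimizer. Theorem 2.1 of [4] says that $\mathcal E_j(B)\to0$ for a fixed polyhedron in $\mathbb R^3$.

For $\alpha>1$, let $\mathcal B^\alpha(A)$ be the class of nonempty compact sets $B\subset[-A,A]^d$ with the following property. In the ball of radius $1/A$ about any boundary point, and in suitable orthonormal coordinates centered there, $B$ agrees with $\{z\le\varphi(y)\}$, where $\|\varphi\|_{C^\alpha(\mathbb R^n)}\le A$. Set

$$\alpha_d=\max\Big\{\frac{d+8}6,\frac{d+4}4\Big\},\qquad\gamma=\min\Big\{\frac{6\alpha-d-8}4,\frac{4\alpha-d-4}2\Big\}.$$

Thus $\gamma>0$ exactly when $\alpha>\alpha_d$.

**Theorem 2.1.** *Let $d\ge3$, $\alpha>1$, and let $A$ be sufficiently large in terms of $d$ and $\alpha$.*

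*(a) If $\alpha>\alpha_d$, then $\sup_{B\in\mathcal B^\alpha(A)}\mathcal E_j(B)\lesssim2^{-\gamma j}$ for large $j$, with an additional factor $j$ when $\alpha=d/2$.*

*(b) For all large $j$, $\sup_{B\in\mathcal B^\alpha(A)}\mathcal E_j(B)\gtrsim\min\{1,2^{-\gamma j}\}$.*

*(c) There is a solid $B$, whose boundary is $C^{\alpha'}$ for every $\alpha'<\alpha_d$, such that $\limsup_{j\to\infty}\mathcal E_j(B)>0$.*

In particular, $\alpha_3=11/6$, and the worst-case rate for $C^2$ surfaces in $\mathbb R^3$ is exactly $2^{-j/4}$.

Now let $d=3$. We say that a compact polyhedron $B$, not necessarily connected, has *mesh size $h$ and shape constant $A$* if:

- $\partial B$ is a finite union of triangles with disjoint relative interiors and diameters at most $h$;
- each triangle contains a disc of radius $h/A$ such that $B$ meets the concentric open ball of that radius in a half-ball bounded by the disc.

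Let $\mathcal M(h,A)$ be the class of polyhedra with shape constant $A$ and some mesh size in $[h,1]$.

**Theorem 2.2.** *Let $d=3$ and $A\ge7$. For all large $j$, uniformly in $j2^{-j}\le h\le1$,*

$$\Big(\frac{j2^{-j}}h\Big)^2\lesssim\sup_{B\in\mathcal M(h,A)}\mathcal E_j(B)\lesssim\frac{j2^{-j}}h.$$

*Consequently, for $h_j\in(0,1]$, the error tends to zero uniformly on $\mathcal M(h_j,A)$ if and only if $2^jh_j/j\to\infty$.*

## 3 Proof of main theorems

Put $N=2^j$. From now on we dilate the data by $N^2$ and apply the corresponding unitary dilation to both frames. This multiplies all coefficients by the same number, so $\mathcal E_j$ is unchanged. We now have $\mathcal T_j=F*\chi_{N^2B}$, where $\hat F=W$.

Index the shearlets at levels $j-1,j,j+1$ by $(\nu,k)$, where $\nu$ records the level, pyramid and shear. Let $\omega_\nu$ be a unit vector along the axis of the frequency support. Let $D_\nu$ fix $\omega_\nu$ and multiply $\omega_\nu^\perp$ by $N$. After the dilation, the map $\xi\mapsto\xi'$ of Section 2.2 is $D_\nu$ followed by a linear map with uniformly bounded norm and inverse. Hence

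$$\hat\psi_{\nu,k}(\xi)=N^{n/2}\,\Gamma_\nu(D_\nu\xi)\,e^{-2\pi i\xi\cdot x_{\nu,k}},\tag{3.1}$$

where:

- the $\Gamma_\nu$ have uniformly bounded derivatives of each order and are supported in $\{|\xi|\lesssim1,\ |\xi\cdot\omega_\nu|\gtrsim1\}$;
- for each $\nu$, the points $D_\nu^{-1}x_{\nu,k}$ are uniformly separated;
- a spherical cap of radius $1/N$ contains $O(1)$ of the $\omega_\nu$.

These properties are invariant under rotations. They imply, for every $m$,

$$|\psi_{\nu,k}(x)|\lesssim N^{-n/2}\big(1+|D_\nu^{-1}(x-x_{\nu,k})|\big)^{-m},\qquad\sum_k|\psi_{\nu,k}(x)|\lesssim N^{-n/2}.\tag{3.2}$$

Call a multiplier $\mathfrak m$ *tame* for $\nu$ if $\Gamma_\nu\cdot(\mathfrak m\circ D_\nu^{-1})$ has uniformly bounded derivatives of each order. Applying a tame multiplier to $\psi_{\nu,k}$ preserves (3.2).

The relevant wavelets are now lattice translates of three fixed Schwartz functions. By the reproducing formula and (3.2),

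$$\|g\|_{1,\Phi}\simeq\|g\|_{L^1},\qquad\|g\|_{1,\Psi}\lesssim N^{n/2}\|g\|_{L^1}\qquad(g\in\mathcal F_j).\tag{3.3}$$

We also need a lower bound for the denominator of $\mathcal E_j$. Since $\mathcal T_j$ is uniformly bounded, its shearlet coefficients are $O(N^{n/2})$. Parseval's identity gives $\|\mathcal T_j\|_{1,\Psi}\gtrsim N^{-n/2}\|\mathcal T_j\|_2^2$.

The convolution of $F$ with the indicator of a half-space is real analytic. It is nonzero because $W$ does not vanish on the whole normal line. By compactness, its $L^2$ norm on a unit ball centered on the boundary is bounded below. As $F\in L^1$, the same holds for $\mathcal T_j$ wherever $N^2B$ is close enough to a half-space on a large concentric ball. Counting disjoint unit balls, we obtain, for large $j$,

$$\|\mathcal T_j\|_{1,\Psi}\gtrsim N^{3n/2}\qquad(B\in\mathcal B^\alpha(A)).\tag{3.4}$$

For a polyhedron of mesh size $h$ with $L=N^2h\ge N$, the same count gives

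$$\|\mathcal T_j\|_{1,\Psi}\gtrsim\#\{\text{triangles}\}\cdot L^2/N.\tag{3.5}$$

### 3.1 Estimate for the point singularities

Call a set $S$ of shearlet indices *$\epsilon$-thin* if $\sum_{\eta\in S}|\psi_\eta(x)|\le\epsilon$ for all $x$. Write

$$\operatorname{tail}(G,S)=\sum_{\eta\notin S}|\langle G,\psi_\eta\rangle|,\qquad Z=U_j^*-\mathcal P_j=\mathcal T_j-T_j^*.$$

The next lemma is the cluster coherence argument of [3, Section 2]. We use it with $g=0$ for the upper bounds, and with $g\ne0$ for the lower bounds in Theorem 2.1.

**Lemma 3.1.** *There is $\epsilon_0>0$ with the following property. If $\mathcal T_j=G-g$ with $G,g\in\mathcal F_j\cap L^1$, and $S$ is $\epsilon_0$-thin, then, for large $j$ and up to a negligible term,*

$$\|Z+g\|_{1,\Phi}+\|Z+g\|_{1,\Psi}\lesssim\|g\|_{L^1}+\operatorname{tail}(G,S).$$

*Proof.* The function $\mathcal P_j$ is $N^n$ times a sum of $I$ translates of a fixed Schwartz function. In particular,

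$$\|\mathcal P_j\|_{1,\Phi}\lesssim N^n.\tag{3.6}$$

Let $S'$ index the $O(N^{1/4})$ relevant wavelets centered within $N^{1/(4d)}$ of some $N^2x_i$. The coefficients of $\mathcal P_j$ outside $S'$ have negligible $\ell^1$ norm.

Put $X=Z+g$. Since $|\langle\psi_\eta,\phi_\lambda\rangle|\lesssim N^{-n/2}$, expanding $X$ in shearlets gives $\sum_{S'}|\langle X,\phi_\lambda\rangle|\le\frac14\|X\|_{1,\Psi}$ for large $j$. If $\epsilon_0$ is small, (3.3) gives

$$\sum_S|\langle X,\psi_\eta\rangle|\le\epsilon_0\|X\|_{L^1}\le\tfrac14\|X\|_{1,\Phi}.$$

Any two summable sequences satisfy

$$\|a+b\|_1\ge\|a\|_1+\|b\|_1-2\|1_Sb\|_1-2\|1_{S^c}a\|_1.$$

Apply this to the coefficients of $T_j^*=G-X$ and, with $S'$, to those of $U_j^*=(\mathcal P_j-g)+X$. The pair $(\mathcal P_j-g,G)$ is admissible in (2.2). Minimality therefore yields

$$\tfrac12\big(\|X\|_{1,\Phi}+\|X\|_{1,\Psi}\big)\le2\sum_{\lambda\notin S'}|\langle\mathcal P_j-g,\phi_\lambda\rangle|+2\operatorname{tail}(G,S).$$

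Now use (3.3). $\square$

### 3.2 Estimate for the curved singularities

Following [4], we pass to the boundary by the divergence theorem and cut it into pieces as wide as a shearlet. Such fragments go back to [1]. We estimate each piece by a Cauchy–Schwarz argument on plates, of the kind used in [8].

Let $F'$ denote either $F$ or a function with Fourier transform $W(\xi)\,\xi\cdot w/(2\pi i|\xi|^2)$, where $|w|=1$. Fix an integer $r\ge d$. Choose a real even $\rho\in C_0^\infty$, supported in the unit ball, with $\hat\rho\ge\frac12$ on a ball containing every $\operatorname{supp}\Gamma_\nu$. Define

$$\hat\rho_\nu(\xi)=(2\pi i\,\xi\cdot\omega_\nu)^{r+n}\hat\rho(D_\nu\xi).$$

Then $\rho_\nu$ is supported in the image of the unit ball under $D_\nu$, and $\widehat{F'}/\hat\rho_\nu$ is tame. By (3.2), every finite measure $\mu$ satisfies

$$\sum_k|\langle F'*\mu,\psi_{\nu,k}\rangle|\lesssim N^{-n/2}\|\rho_\nu*\mu\|_{L^1}.\tag{3.7}$$

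For a family $u=(u_\tau)_{\tau\in\mathbb R}$ of functions on $\mathbb R^n$, put

$$[u]=N^{-n/2}\sup_\tau(1+|\tau|)^{-r-1}\|u_\tau\|_2,\qquad\Delta_tu_\tau=u_\tau(\cdot+t)-u_\tau.$$

**Lemma 3.2.** *Let $1\le K\le2N$. Suppose that $\mu$ is supported in a ball of radius $O(N)$, within distance $O(K)$ of a hyperplane with normal $(1,-\theta)$, and that $\hat\mu(\tau,\zeta)=\hat u_\tau(\zeta+\tau\theta)$. Let $\vartheta_\nu$ be the angle between $\omega_\nu$ and this normal, and let $s_\nu$ be the left side of (3.7). Then*

$$\sum_{\vartheta_\nu\le2K/N}s_\nu\lesssim N^{n/2}K^{d/2}[u],\tag{3.8}$$

$$\sum_{K/N<\vartheta_\nu\le2K/N}s_\nu\lesssim N^{n/2}K^{d/2}\Big(\sup_{|t|\le N/K}[\Delta_t^ru]+K^{-r}[u]\Big).\tag{3.9}$$

*If also $|\partial_y^iu_\tau|\le a(1+|\tau|)^{r+1}(K/N)^{|i|}$ for $|i|\le r$, then*

$$\|F'*\mu\|_{1,\Psi}\lesssim aN^{n/2}K^{d/2}.\tag{3.10}$$

*Proof.* There are $O(K^n)$ indices with $\vartheta_\nu\le2K/N$. For each of them, $\rho_\nu*\mu$ is supported in a set of volume $O(KN^n)$. By (3.7) and two applications of Cauchy–Schwarz, each sum in question is at most

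$$CK^{d/2}\Big(\int\sum_\nu|\hat\rho_\nu|^2\,|\hat\mu|^2\,d\xi\Big)^{1/2},\tag{3.11}$$

with the corresponding range of $\nu$.

Let $\xi_\nu^\perp$ be the component of $\xi$ orthogonal to $\omega_\nu$. For every $m$,

$$|\hat\rho_\nu(\xi)|^2\lesssim|\xi\cdot\omega_\nu|^{2r}|\xi|^n(1+|\xi|)^{-m}(1+N|\xi_\nu^\perp|)^{-m}.$$

Counting directions gives $|\xi|^n\sum_\nu(1+N|\xi_\nu^\perp|)^{-n-1}\lesssim(1+|\xi|)^n$. Hence $\sum_\nu|\hat\rho_\nu|^2\lesssim(1+|\tau|)^{-m}$ for every $m$. Plancherel's theorem in $\zeta$ proves (3.8).

If $\vartheta_\nu>K/N$, there is a unit vector $w=(\theta\cdot t,t)$ with $|\omega_\nu\cdot w|\gtrsim K/N$. The identity

$$(\xi\cdot\omega_\nu)(\omega_\nu\cdot w)=(\zeta+\tau\theta)\cdot t-\xi_\nu^\perp\cdot w$$

gives $|\xi\cdot\omega_\nu|\lesssim\frac NK(|\zeta+\tau\theta|+|\xi_\nu^\perp|)$. For this range of $\nu$, it follows that

$$\sum_\nu|\hat\rho_\nu|^2\lesssim(1+|\tau|)^{-m}\Big(\min\big\{1,\tfrac NK|\zeta+\tau\theta|\big\}^{2r}+K^{-2r}\Big).$$

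The quantity $\min\{1,s|\zeta|\}^{2r}$ is at most a constant times the average of $|e^{2\pi it\cdot\zeta}-1|^{2r}$ over $|t|\le s$. Thus (3.11) and Plancherel's theorem prove (3.9).

Finally, (3.10) follows by adding (3.8) and the estimates (3.9) at $2K,4K,\dots$, since $r>d/2$. $\square$

**Proposition 3.3.** *Let $\alpha\ge11/6$ and $\epsilon>0$. For large $j$, every $B\in\mathcal B^\alpha(A)$ has an $\epsilon$-thin set $S$ with*

$$\operatorname{tail}(\mathcal T_j,S)\lesssim N^{3n/2-\gamma},$$

*uniformly in $B$, with an additional factor $j$ if $\alpha=d/2$. If $\partial B$ is $C^\infty$, then also $\|\mathcal T_j\|_{1,\Psi}\le C(B)N^{3n/2}$.*

*Proof.* The function $\mathcal T_j$ is a sum of $d$ terms $F'*\partial_i\chi_{N^2B}$. By the divergence theorem and a partition of unity, each $\partial_i\chi_{N^2B}$ is a sum of $O(1)$ measures $\beta_N(y)\,dy$ on graphs $z=\varphi_N(y)$. Here

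$$\varphi_N(y)=N^2\varphi(y/N^2),\qquad\beta_N(y)=\beta(y/N^2),\qquad\|\varphi\|_{C^\alpha}+\|\beta\|_{C^{\alpha-1}}\lesssim1.$$

A smooth partition of unity $w_Q(y)=w(y/N-Q)$, $Q\in\mathbb Z^n$, with compact supports, cuts these measures into $O(N^n)$ pieces $\mu_Q$.

Choose $x_Q=(z_Q,y_Q)\in\operatorname{supp}\mu_Q$ and put $\theta=\nabla\varphi_N(y_Q)$. For $|y-y_Q|\lesssim N$ we have $|\nabla\varphi_N-\theta|\lesssim N^{-5/6}$. So Lemma 3.2 applies whenever $K\ge N^{1/6}$, with

$$u_\tau(y)=w_Q(y)\beta_N(y)e^{-2\pi i\tau(\varphi_N(y)-\theta\cdot y)}.$$

Fix a small $\kappa>0$. Let $\kappa N^{1/2}\le K\le2N$ and $|t|\le s=N/K$. To estimate $\Delta_t^ru_\tau(y)$, replace $\varphi_N$ and $\beta_N$ by their Taylor polynomials at $y$, of the largest degrees below $\alpha$ and $\alpha-1$ respectively. The error is $O((1+|\tau|)s^\alpha N^{2-2\alpha})$. Within distance $rs$ of $y$, the resulting smooth function has $r$-th derivatives of size $O((1+|\tau|)^rN^{-5r/6})$. Taking $r\ge6\alpha$, we obtain

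$$[\Delta_t^ru]+K^{-r}[u]\lesssim s^\alpha N^{2-2\alpha}+N^{-r/3}\lesssim N^{2-\alpha}K^{-\alpha}.$$

Let $S$ be the union, over all pieces, of the sets

$$\{(\nu,k):\ \vartheta_\nu\le\kappa N^{-1/2},\ |x_{\nu,k}-x_Q|\le N^{9/8}\}.$$

By (3.2), shearlets centered farther than $N^{9/8}$ from $x_Q$ contribute negligibly to that piece. Summing (3.9) over the pieces and over $K=2^i\kappa N^{1/2}\le2N$, $i\ge0$, gives

$$\operatorname{tail}(\mathcal T_j,S)\lesssim N^{3n/2}\sum_KN^{2-\alpha}K^{d/2-\alpha}.$$

This is the required bound, because

$$N^{2-\alpha}K^{d/2-\alpha}\simeq\begin{cases}N^{-(6\alpha-d-8)/4},&K\simeq N^{1/2},\\ N^{-(4\alpha-d-4)/2},&K\simeq N.\end{cases}\tag{3.12}$$

To check thinness at $x$, we may again discard shearlets centered farther than $N^{9/8}$ from $x$. The others come from pieces within $2N^{9/8}$ of $x$. On each graph, the normals of these pieces differ by $O((N^{-7/8})^{5/6})=o(N^{-1/2})$. Only $O(\kappa^nN^{n/2})$ indices $\nu$ therefore occur. By (3.2), $S$ is $\epsilon$-thin if $\kappa$ is small and $j$ is large.

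If $\partial B$ is $C^\infty$, then (3.10) applies to each piece with $K=1$ and $a\le C(B)$. This proves the last assertion. $\square$

Since $\alpha_d\ge11/6$, Theorem 2.1(a) follows from Proposition 3.3, Lemma 3.1 with $g=0$, and (3.4).

### 3.3 Construction of the counterexamples

For a large prime $q$, put $K=q^{n/(n-1)}$, so that $q^n=K^{n-1}$. Our array of peaks is the normalized Fejér kernel

$$g_0(y)=q^{-n/2}\sum_{l\in\mathbb Z^n,\ |l|_\infty<q}\ \prod_{i=1}^n\Big(1-\frac{|l_i|}q\Big)e^{2\pi il\cdot y}.$$

It is nonnegative, with mean $q^{-n/2}$ and maximum $q^{n/2}$. The next lemma cancels its peaks using only a small fraction of its frequencies. The use of quadratic phases to flatten a trigonometric polynomial is classical, going back to Hardy and Littlewood (see [10, Ch. V]).

**Lemma 3.4.** *There is $p_0>0$ such that, for $0<p\le p_0$ and all large primes $q$, there exist:*

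*(i) a real trigonometric polynomial $b_0$, with spectrum $\mathcal A\subset\{|l|_\infty<q\}$, such that $\#\mathcal A\lesssim pq^n$ and $\|b_0-g_0\|_\infty\le C_p$;*

*(ii) a set $\mathcal N\subset\mathbb Z^n\setminus\mathcal A$ with $\#\mathcal N\gtrsim q^n$, whose elements satisfy $q\lesssim|l|_\infty\le q/2$ and make pairwise angles $\gtrsim1/K$.*

*The implied constants are independent of $p$.*

*Proof.* Let $\beta$ be real, smooth and $1$-periodic, with mean one and support in $[-p,p]+\mathbb Z$. Define $\hat b_0(l)=\beta(|l|^2/q)\hat g_0(l)$. A residue modulo $q$ has at most two square roots. Fixing $l_2,\dots,l_n$, we therefore find $\#\mathcal A\le4(2pq+1)(2q)^{n-1}\lesssim pq^n$.

For an integer $s\ne0$, expand

$$e^{2\pi is|l|^2/q}=\sum_{w\in(\mathbb Z/q\mathbb Z)^n}c_{s,w}e^{2\pi il\cdot w/q}.$$

Gauss sums give $|c_{s,w}|=q^{-n/2}$ if $q\nmid s$, and $|c_{s,w}|\le1$ otherwise. In both cases $|c_{s,w}|\le(|s|/q)^{n/2}$. Since $g_0\ge0$ and $\sum_wg_0(y+w/q)=q^{n/2}$,

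$$|b_0(y)-g_0(y)|=\Big|\sum_{s\ne0}\hat\beta(s)\sum_wc_{s,w}\,g_0(y+w/q)\Big|\le\sum_{s\ne0}|s|^{n/2}|\hat\beta(s)|.$$

This proves (i).

For (ii), put $q'=\lfloor q/2\rfloor$. By Dirichlet's theorem [7], each $x\in[0,1]^{n-1}$ admits $l=(l_1,l')\in\mathbb Z^n$ with

$$1\le l_1\le q',\qquad|l_1x-l'|_\infty\le(q')^{-1/(n-1)}.$$

The entries of $l'$ then lie in $[0,l_1]$. Each value of $l_1$ serves a set of $x$ of measure at most $4^{n-1}/q'$. For a small fixed $c>0$, a set of measure at least $1/2$ is therefore served with $l_1\ge cq$, and so lies within $O(1/K)$ of the corresponding points $l'/l_1$. A maximal $1/K$-separated subset of these points has $\gtrsim K^{n-1}=q^n$ elements. Choose one $l$ for each of them, and discard those in $\mathcal A$. If $p_0$ is small, at least half remain. $\square$

Let $M$ be a large constant. By Bertrand's postulate, we can choose $q$ in either of the following ways.

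- **Case I:** $MN^{1/2}\le K\le4MN^{1/2}$, with $p$ a sufficiently small multiple of $M^{-n}$.
- **Case II:** $\kappa_0N/4\le K\le\kappa_0N$, with $p=p_0$.

Let $B_0$ be a solid with $C^\infty$ boundary which agrees with $\{z\le0\}$ near the disc $\{0\}\times\{|y-y_0|\le\delta\}$. Fix a real nonzero $\sigma_0\in C_0^\infty(\{|y|<1\})$, and put $\sigma(y)=\sigma_0((N^{-2}y-y_0)/\delta)$. For a fixed $m_0$ and $N^{-m_0}\le a\le N^{-1/2}$, define the ripple

$$H(y)=a\,\sigma(y)\,(b_0-g_0)\Big(\frac{Ky}{qN}\Big).$$

Define $B_H$ by replacing the dilated disc in $\partial(N^2B_0)$ with the graph of $H$, and then undoing the dilation. Bernstein's inequality gives, for large $j$,

$$|\partial^iH|\le C_{p,i}\,a\,(K/N)^{|i|}.\tag{3.13}$$

**Proposition 3.5.** *Fix $M$ sufficiently large. There is $c>0$, independent of $B_0$ and the disc, such that in either case and for all large $j$,*

$$\mathcal E_j(B)\ge c\,\frac{a\delta^nK^{d/2}}{C(B_0)+a\delta^nK^{d/2}}$$

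*for every compact $B$ with $|B\triangle B_H|\le e^{-N}$.*

*Proof.* Here implied constants are independent of $M$, $p$, $B_0$ and the disc, although the meaning of "large $j$" may depend on them. Set

$$V=(\delta N^2)^n,\qquad R=aVN^{-n/2}K^{d/2},\qquad\zeta_l=\frac{Kl}{qN}.$$

For a function $u$ on $\mathbb R^n$, define $Eu$ by $\widehat{Eu}(\tau,\zeta)=W(\tau,\zeta)\hat u(\zeta)$. This is the convolution of $F$ with the measure $u\,dy$ on $\{z=0\}$, so $\|Eu\|_{L^1}\lesssim\|u\|_{L^1}$.

Obtain $\tilde\sigma$ by cutting $\hat\sigma$ off smoothly to $|\zeta|\le1/N$. Since $\sigma$ varies at scale $\delta N^2$, the norms $\|\sigma-\tilde\sigma\|_{L^1}$ and $\|\sigma-\tilde\sigma\|_2$ are negligible. Also $\|\tilde\sigma\|_2^2\simeq V$ and $\|\hat{\tilde\sigma}\|_{L^1}\lesssim1$. With $g_0$ and $b_0$ evaluated at $Ky/(qN)$, put

$$(g,b)=\begin{cases}(a\tilde\sigma g_0,\ a\tilde\sigma b_0)&\text{in Case I},\\ (a\tilde\sigma(g_0-b_0),\ 0)&\text{in Case II}.\end{cases}$$

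In both cases $\|H-(b-g)\|_{L^1}$ is negligible.

*Step 1: the wavelet norm of $Eg$.* In Case I, averaging over periods gives

$$\|g\|_{L^1}\lesssim aVq^{-n/2}=RN^{n/2}K^{-n}\le M^{-n}R.$$

In Case II, $\|g\|_{L^1}\lesssim aV\simeq N^{-1/2}R$.

*Step 2: the shearlet norm of $Eg$.* Let

$$Y=E\Big(\tilde\sigma\sum_{l\in\mathcal N}e^{2\pi i\zeta_l\cdot y}\Big).$$

The balls of radius $1/N$ about the $\zeta_l$, $l\in\mathbb Z^n$, are disjoint because $K/q\to\infty$. On $\mathcal N$ we have $\hat b_0=0$ and $\hat g_0\ge2^{-n}q^{-n/2}$. By (2.1),

$$\langle Eg,Y\rangle=a\sum_{l\in\mathcal N}\hat g_0(l)\int|W(\tau,\zeta)|^2|\hat{\tilde\sigma}(\zeta-\zeta_l)|^2\,d\xi\gtrsim aVq^{n/2}.$$

Suppose that $\operatorname{supp}\hat\psi_{\nu,k}$ meets the cylinder $\{|\zeta-\zeta_l|\le1/N\}$ for some $l\in\mathcal N$. Let $\omega'$ consist of the last $n$ coordinates of $\omega_\nu$. Then $\zeta_l=t\omega'+O(1/N)$ with $|t|\lesssim1$, while $|\zeta_l|\simeq K/N$. This has two consequences.

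First, $l$ makes an angle $O(1/K)$ with $\omega'$, so only $O(1)$ elements of $\mathcal N$ are involved. Second, $|\omega'|\gtrsim K/N$, so each line $\zeta=\text{const}$ meets the support in a set of length $O(1/K)$. Integrating in the Fourier domain gives $|\langle Y,\psi_{\nu,k}\rangle|\lesssim N^{n/2}/K$. Parseval's identity now yields

$$\|Eg\|_{1,\Psi}\gtrsim aVq^{n/2}KN^{-n/2}=R.\tag{3.14}$$

*Step 3: a thin set for $G=\mathcal T_j+Eg$.* Let $\mathcal T_j^0=F*\chi_{N^2B_0}$. Let $\mu$ be $\chi_{N^2B_H}-\chi_{N^2B_0}$ minus the measure $H\,dy$ on $\{z=0\}$. By (3.3), up to a term with negligible shearlet norm,

$$G=\mathcal T_j^0+Eb+F*\mu.$$

Proposition 3.3, with $\alpha$ sufficiently large, gives an $\epsilon_0/2$-thin set $S_0$ with $\operatorname{tail}(\mathcal T_j^0,S_0)=o(R)$.

In Case I, the spectrum of $Eb$ lies in the cylinders $\{|\zeta-\zeta_l|\le1/N\}$, $l\in\mathcal A$, and $|\tau|\simeq1$ there. If a shearlet meets the part in one cylinder, its direction is within $O(1/N)$ of the arc formed by the directions of $(1,t\zeta_l)$, $|t|\lesssim1$. This arc has length $O(K/N)$, so it accounts for $O(K)$ indices $\nu$. The total number of indices $\nu$ involved is thus

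$$O(pq^nK)=O(pK^n)=O(pM^nN^{n/2}).$$

By (3.2) and the choice of $p$, all nonzero coefficients of $Eb$ lie in an $\epsilon_0/2$-thin set $S_1$. In Case II take $S_1=\emptyset$.

Cut $\mu$ into $O(VN^{-n})$ pieces $w_Q\mu$. For these, Lemma 3.2 applies with $\theta=0$ and

$$u_\tau=w_Q\int_0^H(e^{-2\pi i\tau z}-1)\,dz=-2\pi i\tau\,w_QH^2\int_0^1(1-s)e^{-2\pi i\tau sH}ds.$$

By (3.13) and (3.10), $\|F*\mu\|_{1,\Psi}\le C_p\,aR=o(R)$. Hence $\operatorname{tail}(G,S_0\cup S_1)=o(R)$. The same argument with $u_\tau=w_QH$ gives $\|EH\|_{1,\Psi}\le C_pR$.

*Step 4: conclusion.* Apply Lemma 3.1 to $\mathcal T_j=G-Eg$. By Steps 1–3,

$$\|Z+Eg\|_{1,\Psi}\lesssim(M^{-n}+o(1))\,\|Eg\|_{1,\Psi}.\tag{3.15}$$

For large $M$, (3.14) implies $\|Z\|_{1,\Psi}\gtrsim R$. By (3.6), Proposition 3.3 and Step 3, the denominator of $\mathcal E_j$ is at most $C(B_0)N^{3n/2}+C_pR$. Since $R=a\delta^nK^{d/2}N^{3n/2}$, the proposition follows. $\square$

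*Proof of Theorem 2.1(b).* In the original coordinates the ripple is $N^{-2}H(N^2\cdot)$. By (3.13) and interpolation,

$$\|N^{-2}H(N^2\cdot)\|_{C^\alpha}\lesssim aN^{\alpha-2}K^\alpha.\tag{3.16}$$

Fix $B_0$ and the disc. By (3.12), one of the two cases has $N^{2-\alpha}K^{d/2-\alpha}\simeq N^{-\gamma}$. In that case take $a=\min\{1,N^{-\gamma}\}K^{-d/2}$. Then (3.16) is bounded, so $B_H\in\mathcal B^\alpha(A)$ if $A$ is large enough. Proposition 3.5 gives $\mathcal E_j(B_H)\gtrsim\min\{1,N^{-\gamma}\}$. $\square$

*Proof of Theorem 2.1(c).* Use Case I if $d\le4$ and Case II if $d\ge5$, and take $a=jK^{-d/2}$. By (3.12) and (3.16), the ripple tends to zero in $C^{\alpha'}$ for every $\alpha'<\alpha_d$. For fixed $B_0$ and $\delta$, the lower bound in Proposition 3.5 tends to $c$.

Choose infinitely many disjoint closed discs inside one flat disc of $\partial B_0$, and put $j_0=0$. Obtain the smooth solid $B_i$ from $B_{i-1}$ by adding a ripple of level $j_i$ on the $i$-th disc. Take $j_i>j_{i-1}$ so large that:

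- Proposition 3.5, with base $B_{i-1}$, gives a lower bound of at least $c/2$;
- the ripple has $C^{\alpha_d-1/(2i)}$ norm at most $2^{-i}$;
- $|B_i\triangle B_{i-1}|\le2^{-i}\exp(-2^{j_{i-1}})$.

The sum of the ripples converges in $C^{\alpha'}$ for every $\alpha'<\alpha_d$. The limiting solid satisfies $|B\triangle B_i|\le\exp(-2^{j_i})$. Hence $\mathcal E_{j_i}(B)\ge c/2$ for every $i$. $\square$

**Remark 3.1.** *Estimate (3.15) identifies the error. In Case I, the minimizer adds $-Eg$ to the point component, up to a relative error in $\|\cdot\|_{1,\Psi}$ that is as small as we please when $M$ is large. For $d=3$ and in the original coordinates, $g$ is an array of peaks of width $\simeq2^{-3j/2}$ and spacing $\simeq2^{-5j/4}$. These peaks are taller than the actual ripple by a factor $\gtrsim2^{j/4}$.*

### 3.4 Estimate for the piecewise linear singularities

We now prove Theorem 2.2. Let $d=3$ and $L=N^2h$, so that $jN\le L\le N^2$. Fix a smooth function $0\le\Theta\le1$ with $\Theta(t)=0$ for $t\le1$ and $\Theta(t)=1$ for $t\ge2$.

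**Lemma 3.6.** *Let $B$ have mesh size $h$ and shape constant $A$, with $J$ triangles. For large $j$, there is an $\epsilon_0$-thin set $S$ such that*

$$\operatorname{tail}(\mathcal T_j,S)\lesssim JjL,\qquad\|\mathcal T_j\|_{1,\Psi}\lesssim JL^2/N.$$

*Proof.* By the divergence theorem, $\mathcal T_j$ is a sum of terms $F'*\mu_\Delta$, where $\mu_\Delta$ is area measure on a dilated triangle $\Delta$. Use the partition $w_Q$ in the plane of $\Delta$.

The angles of $\Delta$ are bounded below, and its inradius is at least $jN/A$. On the support of each relevant $w_Q$, we can therefore write $1_\Delta=1_{l_1>0}1_{l_2>0}$ almost everywhere, where $l_1,l_2$ are the signed distances to two of the side lines. Decompose $1_{t>0}=\sum_{s=1,2,4,\dots,N}\beta_s(t)$, with

$$\beta_1=1_{t>0}-\Theta(t),\qquad\beta_s=\Theta(2t/s)-\Theta(t/s)\quad(1<s<N),\qquad\beta_N=\Theta(2t/N).$$

This cuts $\mu_\Delta$ into pieces $\mu$ with densities $w_Q\beta_{s_1}(l_1)\beta_{s_2}(l_2)$, supported on sets of area $O(s_1s_2)$. There are:

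- $O(L^2/N^2)$ interior pieces, with $s_1=s_2=N$;
- $O(jL/N)$ edge pieces, with exactly one $s_i<N$;
- $O(j^2)$ vertex pieces, with both $s_i<N$.

Let $t_1,t_2$ be unit vectors in the plane along which $l_2,l_1$, respectively, are constant. If $s_i>1$, the measure $\partial_{t_i}^m\mu$ has total variation $O(s_1s_2s_i^{-m})$. Write

$$(\omega_\nu\cdot t_i)\,\partial_{\omega_\nu}=\partial_{t_i}-\partial_{t_i^\perp},\qquad t_i^\perp\perp\omega_\nu.$$

Apply this identity to $r=10$ of the derivatives defining $\rho_\nu$. In $\rho_\nu*\mu$, put $\partial_{t_i}$ on $\mu$ and leave $\partial_{t_i^\perp}$ on the kernel, where it gains a factor $1/N$. By (3.7),

$$\sum_k|\langle F'*\mu,\psi_{\nu,k}\rangle|\lesssim\frac{s_1s_2}N\big(1+s_1|\omega_\nu\cdot t_1|+s_2|\omega_\nu\cdot t_2|\big)^{-10}.\tag{3.17}$$

No differentiation along $t_i$ is needed when $s_i=1$.

For $T\ge1$, the bracket is at most $T$ for $O(T^2N^2/(s_1s_2))$ indices $\nu$. Thus every piece has shearlet norm $O(N)$. The edge and vertex pieces contribute $O(jL+j^2N)=O(jL)$ per triangle, and the interior pieces contribute $O(L^2/N)$. This proves the second estimate.

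Let $S$ consist of the $(\nu,k)$ for which, for some $\Delta$, the direction $\omega_\nu$ is within $N^{-3/4}$ of the normal of $\Delta$ and $\operatorname{dist}(x_{\nu,k},\Delta)\le N^{9/8}$. By (3.17) and (3.2), each interior piece contributes $O(1/N)$ outside $S$. This proves the first estimate.

The centers of the discs in the definition of a mesh are $L/A$-separated. Hence $O(N^{3/8})$ triangles lie within $2N^{9/8}$ of any point. Each supplies $O(N^{1/2})$ indices $\nu$. By (3.2), $S$ is $O(N^{-1/8})$-thin. $\square$

Lemmas 3.1 and 3.6, together with (3.5), give $\mathcal E_j(B)\lesssim jN/L$. This bound decreases as the mesh size grows, so the upper bound in Theorem 2.2 follows. For the lower bound we move part of each vertex to the wavelet component.

**Proposition 3.7.** *Let $B$ be the union of the cubes $hk+[0,h/2]^3$, $k\in\{0,\dots,\lceil1/h\rceil-1\}^3$. Then $B\in\mathcal M(h,7)$ and, for large $j$, $\mathcal E_j(B)\gtrsim(jN/L)^2$.*

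*Proof.* Cutting each face along a diagonal gives the required mesh. The dilated cubes have $J\simeq h^{-3}$ vertices $\mathbf v$, which are $L/2$-separated, and

$$\hat{\mathcal T}_j(\xi)=\frac{W(\xi)\Sigma(\xi)}{(2\pi i)^3\xi_1\xi_2\xi_3},\qquad\Sigma(\xi)=\sum_{\mathbf v}\pm e^{-2\pi i\mathbf v\cdot\xi}.$$

Define $\hat g=\Pi\,\hat{\mathcal T}_j$, where $\Pi(\xi)=\prod_i\Theta(N^{1/4}|\xi_i|)$. The function $\Theta(|t|)/t$ and its derivative belong to $L^2(\mathbb R)$, so its inverse Fourier transform is integrable. Scaling and (3.3) give

$$\|g\|_{1,\Phi}\lesssim JN^{3/4}.\tag{3.18}$$

Let $\mathcal V_1$ be the set of $\nu$ for which $\Pi\equiv1$ on $\operatorname{supp}\hat\psi_{\nu,k}$. Let $\mathcal V_2$ be the set for which $\Pi$ is neither identically $1$ nor identically $0$ there. Then

$$\|\mathcal T_j\|_{1,\Psi}-\|\mathcal T_j-g\|_{1,\Psi}\ge\sum_{\nu\in\mathcal V_1}\sum_k|\langle\mathcal T_j,\psi_{\nu,k}\rangle|-\sum_{\nu\in\mathcal V_2}\sum_k|\langle g,\psi_{\nu,k}\rangle|.\tag{3.19}$$

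On the frequency support, $\xi_i=(\xi\cdot\omega_\nu)\omega_{\nu,i}+O(1/N)$. Hence, for $\nu\in\mathcal V_2$, we have $\min_i|\omega_{\nu,i}|\simeq N^{-1/4}$, and the multiplier $W\Pi\prod_i(\omega_{\nu,i}/\xi_i)$ is tame. By (3.2), the last sum in (3.19) is at most

$$\frac{CJ}N\sum_{\nu\in\mathcal V_2}|\omega_{\nu,1}\omega_{\nu,2}\omega_{\nu,3}|^{-1}\lesssim JNj.$$

Indeed, the second largest coordinate lies in one of $O(j)$ dyadic ranges, and each range contributes $O(N^2)$ to the sum over $\nu$.

For the other sum, define

$$\hat Y(\xi)=W(\xi)\Sigma(\xi)\prod_i\Theta(N^{1/8}\xi_i).$$

For large $j$, all nonzero shearlet coefficients of $Y$ have $\nu\in\mathcal V_1$. They are $O(1/N)$ by (3.2), since the factor multiplying $\Sigma$ is tame and the vertices are at least $N$ apart.

Expand $|\Sigma|^2$ in $\langle\mathcal T_j,Y\rangle$. The remaining factor varies at scale $N^{-1/8}$, so integration by parts shows that pairs of distinct vertices contribute negligibly. By (2.1),

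$$|\langle\mathcal T_j,Y\rangle|\gtrsim J\int|W(\xi)|^2\prod_i\frac{\Theta(N^{1/8}\xi_i)}{\xi_i}\,d\xi\gtrsim Jj^2.$$

By Parseval's identity, the sum over $\mathcal V_1$ in (3.19) is $\gtrsim JNj^2$.

Together with (3.18), this shows that the objective in (2.2) is smaller at $(\mathcal P_j+g,\mathcal T_j-g)$ than at $(\mathcal P_j,\mathcal T_j)$ by at least $cJNj^2$. The same is then true at any minimizer. By the triangle inequality, the numerator of $\mathcal E_j$ is at least $cJNj^2$. By Lemma 3.6 and (3.6), the denominator is $O(JL^2/N+N^2)=O(JL^2/N)$. $\square$

This proves both estimates in Theorem 2.2. The final assertion of that theorem follows because $\mathcal M(h,A)\supset\mathcal M(j2^{-j},A)$ when $h<j2^{-j}$.

**Remark 3.2.** *At $\alpha=\alpha_d$, Theorem 2.1(b) rules out uniform convergence, but we do not decide whether a single $C^{\alpha_d}$ solid can fail. Theorem 2.2 determines the critical mesh size, but not the exact rate above it. Both theorems concern the $\ell^1$ error of [4], and we make no claim about the thresholds for the $L^2$ error of [3].*
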